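# One Noise for All Monotone Losses of a Norm: The Budget Price of Not Knowing the Utility Metric in Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The best differentially private noise depends on the utility metric. The R²DP framework of Mohammady et al. therefore randomizes the scale of Laplace noise and tunes the law of the scale to each metric. We ask how much extra privacy budget makes tuning unnecessary. We consider pure differential privacy, sum queries with records in a symmetric convex body, and worst-case losses that are nondecreasing functions of a fixed error norm.

For every dimension, body and norm, one 196ε-private noise is at least as good as every ε-private mechanism on every such loss. If its error may be larger by a factor 194/η, where 0 < η ≤ 1, budget (2+η)ε suffices. No fixed error factor lowers the coefficient 2 as ε → ∞. When the error norm is the sensitivity norm, an explicit 2ε-private noise needs no error factor. This fails for some other norms in dimension five. For scalar queries without an error factor, the least budget is exactly 2 ln((1+e^ε)/2), whereas within R²DP it is 3ε − 2 ln ε + O(1) as ε → ∞. The construction for general norms is not claimed to be computationally efficient.

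## 1 Introduction

A privatized statistic often has many readers. One wants a small variance, another a short 99% confidence interval, and a third the best chance of a nearly exact answer. Under differential privacy (DP) [2], these wishes call for different noises. Already for a scalar query, the optimal Staircase noise has a step width that depends on the loss [4, 5].

Mohammady et al. [1] respond by automating the choice. Their R²DP mechanism adds Laplace noise with a random scale. The recipient declares a metric, and an optimizer selects the law of the scale, called the second fold. Their main example is *usefulness*, the probability that the error is at most γ. This leaves open how much is gained by knowing the metric, and whether scale mixtures are the right search space when it is unknown.

Exact universal optimality holds for counts [6, 7] but not for sums [8]. We therefore give one mechanism a larger budget and ask it to match all ε-DP mechanisms, each on its own loss.

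### 1.1 A Metric-Oblivious Framework

Our starting point is a coincidence inside R²DP. Take a scalar query of sensitivity 1, and put $\theta=e^\epsilon-1$. For $\gamma\le1$, the least probability that an ε-DP noise exceeds γ in absolute value is $1/(1+\theta\gamma)$. Each γ has its own optimal noise.

For an R²DP noise, the probability of exceeding γ is the moment generating function of the inverse scale at $-\gamma$. The function $1/(1+\theta\gamma)$ arises from the exponential law with mean θ. By the Gamma formula in [1], this R²DP noise is exactly 2ε-DP. So one noise traces the whole curve of optima for $\gamma\le1$, at twice the budget.

That noise is scalar, and its tail is too heavy for large γ. We show that the phenomenon nevertheless extends to all error bounds and, up to constants, to all dimensions and pairs of norms. We know no formula for the optima in this generality, and the proof uses none.

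### 1.2 Contributions

All results concern worst-case losses that are nondecreasing in a fixed error norm. Under pure DP, the competitors are all ε-DP mechanisms for the sum query of Section 2.1.

1. **A dimension-free construction.** For every sensitivity body, error norm and $B\ge1$, one $(2+194/B)\epsilon$-DP noise matches all competitors, up to a factor $B$ in the error (Theorem 4.3).
2. **The coefficient 2 is optimal.** For every fixed body, norm and $B$, the budget must be at least $2\epsilon-O(1)$ as $\epsilon\to\infty$ (Theorem 4.4).
3. **Exactly twice the budget.** If the two norms agree, budget 2ε suffices with $B=1$ (Theorem 4.5). For other norms it may not (Theorem 4.6).
4. **The limit of R²DP.** For scalar queries and $B=1$, we find the least budget exactly, and the least budget within R²DP up to an additive 3.2. For large ε their leading coefficients are 2 and 3 (Theorem 4.7).
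5. **Rényi privacy is different.** For scalar additive noise under Rényi DP of a fixed finite order greater than 1, no finite budget and error factor suffice (Appendix B).

Section 2 gives background, Section 3 describes the construction, and Section 4 states its guarantees and the lower bounds. Section 5 tabulates the scalar budgets, Section 6 discusses related work, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Differential Privacy

Datasets are adjacent if they differ by adding or removing one record. A mechanism $\mathcal M$ is ε-DP if $\mathbb P(\mathcal M(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in S)$ for all adjacent $D,D'$ and all measurable $S$.

Let $K\subset\mathbb R^d$ be an origin-symmetric convex body, with norm $\|\cdot\|_K$. The *sum query* $q_K$ maps a finite multiset of points of $K$, of any size, to its sum.

Let $\mathcal N_\epsilon$ be the class of random vectors with a density satisfying
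$$f(x)\le e^\epsilon f(y)\qquad\text{whenever }\|x-y\|_K\le1 .$$
Adding such a noise is ε-DP for every query whose adjacent values differ by an element of $K$. Conversely, every additive noise that is ε-DP for $q_K$ lies in $\mathcal N_\epsilon$ (Appendix A.1). We write $\theta=e^\epsilon-1$ throughout.

### 2.2 Staircase and R²DP Mechanisms

The *Staircase noise* with budget ε and step $g>0$ has density proportional to $\exp(-\epsilon\lceil\|x\|_K-g\rceil)$. It belongs to $\mathcal N_\epsilon$ [4, 9].

An *R²DP noise* [1] is a scalar Laplace noise whose inverse scale $\Lambda=1/b>0$ is random. We allow any law for Λ.

### 2.3 Utility Metrics

Error is measured in a second norm $\|\cdot\|$, with closed unit ball $L$. We scale it so that $\max_{v\in K}\|v\|=1$, which gives $\|x\|\le\|x\|_K$. Define
$$F_W(\gamma)=\mathbb P(\|W\|\le\gamma),\qquad U_\epsilon(\gamma)=\sup_{W\in\mathcal N_\epsilon}F_W(\gamma),\qquad \operatorname{odds}(p)=\frac p{1-p}.$$

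A standard averaging argument shows that $U_\epsilon(\gamma)$ is also the best worst-case usefulness among all ε-DP mechanisms for $q_K$, additive or not.

**Lemma 2.1.** *For every ε-DP mechanism $\mathcal M$ for $q_K$, there are $W\in\mathcal N_\epsilon$ and random datasets $D_1,D_2,\dots$ such that, for all $\gamma\ge0$,*
$$\limsup_{n}\ \mathbb P\big(\|\mathcal M(D_n)-q_K(D_n)\|\le\gamma\big)\le F_W(\gamma).$$

## 3 The Metric-Oblivious Framework

### 3.1 Notions and Notations

**Definition 3.1.** Let $B\ge1$. A noise $Z$ is *$(\epsilon,B)$-universal* if
$$F_Z(B\gamma)\ge U_\epsilon(\gamma)\qquad\text{for all }\gamma>0 .$$
A mechanism is $(\epsilon,B)$-universal if its error has this property on every dataset.

By Lemma 2.1, if some ε′-DP mechanism for $q_K$ is $(\epsilon,B)$-universal, then so is some noise in $\mathcal N_{\epsilon'}$. Lower bounds therefore need only treat additive noise. Universality also controls every monotone loss.

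**Corollary 3.1.** *Let $Z$ be an $(\epsilon,B)$-universal noise with a density. For every nondecreasing $\ell:[0,\infty)\to[0,\infty)$ and every ε-DP mechanism $\mathcal M$ for $q_K$,*
$$\mathbb E\,\ell(\|Z\|/B)\le\sup_D\ \mathbb E\,\ell\big(\|\mathcal M(D)-q_K(D)\|\big).$$

We first solve the problem in a smaller class, where ε is only a scale. Let $\mathcal S_\lambda\subset\mathcal N_\lambda$ consist of the *smooth* noises, those whose densities satisfy
$$f(x)\le e^{\lambda\|x-y\|_K}f(y)\qquad\text{for all }x,y .$$
Put $\Phi(\gamma)=\sup_{W\in\mathcal S_1}F_W(\gamma)$. To *reweight* a noise by a function is to multiply its density by that function and normalize.

### 3.2 The Framework

The inputs are $K$, the error norm, ε and $B$. The recipient supplies no loss.

**Base noise.**

- **Step 1.** For each integer $j\ge1$, let $r_j$ be the least $r\ge0$ for which some noise in $\mathcal S_5$ lies in $rL+jK$ with probability at least $2/3$. Let $W_j$ be such a noise for $r=r_j$. Appendix A.2 shows that it exists.
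- **Step 2.** Draw $J$ with $\mathbb P(J=j)=3\cdot4^{-j}$. Let $X=(W_J-W_J')/38$, where $W_J$ and $W_J'$ are independent copies given $J$.
- **Step 3.** Let $Y$ be $X$ reweighted by $e^{-4\|x\|}$.

**Second randomization.**

- **Step 4.** Draw a geometric variable $N\in\{1,2,\dots\}$ with mean $e^\epsilon$. Let $Z$ be the shortest, in the error norm, of $N$ independent copies of $BY/\epsilon$.
- **Step 5.** Release the query answer plus $Z$. All intermediate draws stay secret.

### 3.3 A Base Noise for All Error Bounds

**Theorem 3.2.** *For every $d$, $K$ and error norm, the noise $Y$ lies in $\mathcal S_{194}$ and satisfies $F_Y(\gamma)\ge\Phi(\gamma)$ for all $\gamma>0$.*

The obvious approach is to mix the optimizers for all dyadic error bounds. It loses the mixture weights, and the number of relevant scales is not bounded.

Step 1 instead groups error bounds by the least $j$ with $r_j\le\gamma$. One noise serves a whole group, because the difference of two independent samples is short with probability comparable to an inverse packing number, at every scale above $r_j$. A competitor in group $j$ falls below that inverse packing number by a factor exponential in $j$. Otherwise it could be reweighted to contradict the minimality of $r_{j-1}$. This exponential factor pays for the weight in Step 2.

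## 4 Privacy and Utility

### 4.1 Privacy Analysis

Step 4 multiplies the odds of success by the same factor at every error bound.

**Lemma 4.1.** *Let $V\in\mathcal N_\lambda$, and let $N\ge1$ be geometric with mean κ. The shortest $Z$ of $N$ independent copies of $V$ lies in $\mathcal N_{\lambda+2\ln\kappa}$, and $\operatorname{odds}F_Z(\gamma)=\kappa\operatorname{odds}F_V(\gamma)$ for all γ.*

The odds identity is that of Marshall and Olkin [10]. Keeping the best of a geometric number of trials was used for private selection by Liu and Talwar [11].

### 4.2 Utility Analysis

#### 4.2.1 Arbitrary Norms

The factor $\kappa=e^\epsilon$ covers everything that a competitor gains by not being smooth.

**Lemma 4.2.** *For all $\gamma>0$, $\operatorname{odds}U_\epsilon(\gamma)\le e^\epsilon\operatorname{odds}\Phi(\epsilon\gamma)$.*

**Theorem 4.3.** *For every $d$, $K$, error norm, $\epsilon>0$ and $B\ge1$, the noise $Z$ of Section 3.2 is $(\epsilon,B)$-universal and lies in $\mathcal N_{(2+194/B)\epsilon}$.*

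In particular, budget 196ε suffices with $B=1$. We have not optimized the constant 194. The coefficient 2 is optimal in every geometry.

**Theorem 4.4.** *Let $\rho>0$ satisfy $\rho L\subset K/2$, and let $e^\epsilon>2^d$. If an ε′-DP mechanism for $q_K$ is $(\epsilon,B)$-universal, then*
$$e^{\epsilon'}\ge\frac12\Big(\frac{\rho}{2B^2}\Big)^d\,(e^\epsilon-2^d)^2 .$$
*Hence $\epsilon'\ge2\epsilon-O(1)$ as $\epsilon\to\infty$, for fixed $K$, $L$ and $B$.*

#### 4.2.2 Exactly Twice the Budget

When the norms agree, the curve of optima is itself the error distribution of a private noise.

**Theorem 4.5.** *Let $L=K$. Then*
$$U_\epsilon(\gamma)=\frac{\int_0^\gamma e^{-\epsilon\lceil r-\gamma\rceil}r^{d-1}\,dr}{\int_0^\infty e^{-\epsilon\lceil r-\gamma\rceil}r^{d-1}\,dr}.\tag{1}$$
*Let $R$ have distribution function $U_\epsilon$, and let $V$ be independent and uniform on $K$. Then $RV/\|V\|$ lies in $\mathcal N_{2\epsilon}$ and is $(\epsilon,1)$-universal.*

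The optimality of Staircase noise for matching norms is known [4, 9]. We verify (1) directly because we need the position of the step. The new assertion is the privacy of $RV/\|V\|$. It does not extend to all error norms.

**Theorem 4.6.** *Let $K=[-1,1]^d$, and suppose that $e^{\epsilon'}<\frac d4\,e^\epsilon(e^\epsilon-2^d)$. There is a weighted $\ell_\infty$ error norm for which no ε′-DP mechanism for $q_K$ is $(\epsilon,1)$-universal.*

Thus budget 2ε can fail when $d=5$ and $e^\epsilon>160$. Taking $d=\lfloor\epsilon\rfloor$ shows that $2\epsilon+\ln\epsilon-O(1)$ can be necessary as $\epsilon\to\infty$.

### 4.3 Scalar Queries and the Limit of R²DP

For $K=L=[-1,1]$, formula (1) becomes
$$1-U_\epsilon(k+r)=\frac{e^{-\epsilon k}}{1+\theta r},\qquad k\in\{0,1,\dots\},\quad 0\le r\le1 .\tag{2}$$

**Theorem 4.7.** *Let $K=L=[-1,1]$ and $\epsilon>0$.*

*(a) The least budget of an $(\epsilon,1)$-universal mechanism is*
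$$\epsilon^*=2\ln\frac{1+e^\epsilon}2 .$$
*It is attained by the Staircase noise with budget $\epsilon^*$ and step $1/(e^\epsilon+3)$.*

*(b) Put $\epsilon_R=\epsilon+2\ln(\theta/\epsilon)<3\epsilon$. The R²DP noise with $\Lambda=\epsilon N$, where $N\ge1$ is geometric with mean $\theta/\epsilon$, is $\epsilon_R$-DP and $(\epsilon,1)$-universal. No R²DP noise with budget below $\epsilon_R-3.2$ is $(\epsilon,1)$-universal.*

*(c) Laplace noise is $(\epsilon,1)$-universal exactly when its budget is at least θ.*

So, for large ε, randomizing the scale reduces the budget from exponential in ε to about 3ε. No second fold reaches the optimum of about 2ε.

## 5 Numerical Evaluation

Table 1 evaluates the formulas of Theorem 4.7. The column $\epsilon_R$ is an upper bound for R²DP, and it is loose for small ε. In that regime universality is almost free, since $\epsilon^*=\epsilon+\epsilon^2/4+O(\epsilon^4)$.

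**Table 1.** Budgets at which one scalar noise matches every ε-DP mechanism on every monotone loss.

| ε | Optimum $\epsilon^*$ | Geometric R²DP, $\epsilon_R$ | Laplace, θ |
|---|---|---|---|
| 0.5 | 0.56 | 1.02 | 0.65 |
| 1 | 1.24 | 2.08 | 1.72 |
| 2 | 2.87 | 4.32 | 6.39 |
| 4 | 6.65 | 9.19 | 53.6 |
| 8 | 14.61 | 19.84 | 2980 |

## 6 Related Work

**Optimal noise for one loss.** Geng and Viswanath [4] and Soria-Comas and Domingo-Ferrer [5] found the scalar Staircase noise. Kulesza, Suresh and Wang [9] proved that its generalization is the optimal additive noise in every dimension, when one norm defines both sensitivity and error. The best step depends on the loss, as does the second fold in R²DP [1].

**Universal optimality.** Geometric noise is universally optimal for a count [6, 7]. Fernandes, McIver and Morgan [12] give a continuous analogue under metric privacy. Brenner and Nissim [8] rule out exact universality for sums and suggest studying approximate versions. A recent preprint [13] studies a price of universality for decision-makers who observe one private state. These works allow side information, whereas our benchmark is the worst case over all datasets.

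**Stochastic dominance.** The closest work is that of Awan and Ramasethu [14] on scalar additive noise. Their canonical noise has optimal usefulness at half-integer error bounds, and hence matches all competitors up to an additive error of 1/2. Their log-concave canonical noise is stochastically smallest among noises that obey its privacy guarantee at every shift. Neither result gives a multiplicative comparison with all ε-DP noises, whose mean absolute error can be of order $e^{-\epsilon/2}$.

**Techniques.** Our packing inequality follows Hardt and Talwar [3], and reweighting is the device behind the exponential mechanism [15]. Applying Turán's theorem to independent random vectors is Katona's idea [16]. Lemma 2.1 is an averaging argument of Hunt–Stein type, and a scalar relative appears in [4]. In [11], trials are ranked by private scores and the privacy cost does not depend on their expected number. Step 4 ranks them by their true error, and its cost does depend on that number.

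**Summary.** These results optimize one loss at a time, or obtain dominance for restricted scalar classes. Theorem 4.3 gives dominance over all ε-DP mechanisms for sum queries, for any two norms, with constants independent of the dimension.

## 7 Conclusion

For sum queries under pure DP, once the error norm is fixed, knowing the recipient's monotone loss is worth at most a constant factor in the budget. If a constant factor in the error is allowed, the infimum of the budget factors that work for all ε is 2. Two questions remain. For arbitrary norms and $B=1$, the worst-case budget is only located between $2\epsilon+\ln\epsilon-O(1)$ and $196\epsilon$ for large ε. Also, Step 1 is an extremal problem, and we give no efficient algorithm for it.

## Appendix A: Proofs

### A.1 Reduction to Additive Noise

**Proof of Lemma 2.1.** Let $v_1,v_2,\dots$ be distinct and dense in $K$. Let $D_n$ contain $v_1,\dots,v_n$ with independent multiplicities, each uniform on $\{0,\dots,n-1\}$. Let $\mu_n$ be the law of $\mathcal M(D_n)-q_K(D_n)$.

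For $i\le n$, the dataset $D_n+v_i$, which has one more copy of $v_i$, is within total variation $1/n$ of $D_n$. So, for continuous compactly supported $\varphi:\mathbb R^d\to[0,1]$,
$$\int\varphi(x+v_i)\,d\mu_n\le\mathbb E\,\varphi\big(\mathcal M(D_n+v_i)-q_K(D_n)\big)+\frac1n\le e^\epsilon\int\varphi\,d\mu_n+\frac1n .$$
Pass to a subsequence along which $\mu_n$ converges vaguely to a measure μ of mass at most 1. By continuity in $v$ and symmetry of $K$,
$$\mu(S)\le e^\epsilon\mu(S+v)\qquad\text{for all Borel }S\text{ and all }v\in K.\tag{3}$$

Averaging (3) over $v\in K$ shows that μ has a bounded density. By Lebesgue differentiation, one version of it is
$$f(x)=\limsup_k\frac{\mu(x+K/k)}{\operatorname{vol}(K/k)} .$$
By (3), this version satisfies the inequality defining $\mathcal N_\epsilon$ everywhere. The law of any additive noise that is ε-DP for $q_K$ satisfies (3), so this also proves the converse stated in Section 2.1.

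Since $\gamma L$ is compact, $\limsup_n\mu_n(\gamma L)\le\mu(\gamma L)$. Let $W$ have law $\mu/\mu(\mathbb R^d)$, or take any $W\in\mathcal N_\epsilon$ if $\mu=0$. ∎

**Proof of Corollary 3.1.** Let $E_n$ be the error of $\mathcal M$ on $D_n$. For $s\ge0$, the set $\{\ell>s\}$ is empty or is a half-line with some endpoint $\gamma_s$. In the second case, Lemma 2.1 and universality give
$$\liminf_n\mathbb P\big(\ell(\|E_n\|)>s\big)\ge1-F_W(\gamma_s)\ge1-F_Z(B\gamma_s)=\mathbb P\big(\ell(\|Z\|/B)>s\big).$$
The equality holds because $\|Z\|$ has no atoms. Integrate over $s$ and apply Fatou's lemma. ∎

### A.2 The Base Noise

The class $\mathcal S_\lambda$ is closed under mixtures and under adding an independent vector. If $W\in\mathcal S_\lambda$ and $c>0$, then $W/c\in\mathcal S_{c\lambda}$.

Let $h\ge0$ be 1-Lipschitz for $\|\cdot\|_K$, let $\tau>0$, and let $\widetilde W$ be $W$ reweighted by $e^{-\tau h}$. Then $\widetilde W\in\mathcal S_{\lambda+\tau}$, and for $s\le t$,
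$$\operatorname{odds}\mathbb P\big(h(\widetilde W)\le t\big)\ge e^{\tau(t-s)}\operatorname{odds}\mathbb P\big(h(W)\le s\big).\tag{4}$$
Indeed, before normalization, $\{h\le t\}$ has mass at least $e^{-\tau s}\mathbb P(h(W)\le s)$. Its complement has mass at most $e^{-\tau t}\mathbb P(h(W)>s)$.

For $x>0$, let $\operatorname{pk}(x)$ be the largest number of points of $xK$ with pairwise distances at least 2 in the error norm. Fix $u\in K$ with $\|u\|=1$.

**Lemma A.1.** *Let $W\in\mathcal S_1$ and $\gamma,t>0$. Then:*

*(i) $F_W(\gamma)\le e^t\,\mathbb P(W\in\gamma L+tK)/\operatorname{pk}(t/\gamma)$;*

*(ii) $F_W(\gamma)\le1-e^{-\gamma}$;*

*(iii) $\operatorname{pk}(18x)\ge9\operatorname{pk}(x)$ for $x\ge1$.*

*Proof.* (i) Choose $\operatorname{pk}(t/\gamma)$ points $x_i\in tK$ at pairwise distances at least $2\gamma$. The sets $x_i+\gamma L$ lie in $\gamma L+tK$ and have disjoint interiors. Each has probability at least $e^{-t}F_W(\gamma)$.

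(ii) On a line $s\mapsto x+su$, the part inside $\gamma L$ is contained in an interval $|s-c|\le\gamma$. Smoothness gives
$$\int_{c+\gamma}^\infty f(x+su)\,ds\ge e^{-\gamma}\int_c^\infty f(x+su)\,ds,$$
and likewise on the left. So at least a fraction $e^{-\gamma}$ of the mass on each such line lies outside $\gamma L$. Integrate over the lines.

(iii) Let the points $x_i$ attain $\operatorname{pk}(x)$. The points $9x_i+ku$, for $k\in\{-8,-6,\dots,8\}$, lie in $(9x+8)K\subset18xK$. Two of them with different $i$ are at distance at least $18-16=2$. Two with the same $i$ are also at distance at least 2. ∎

**Lemma A.2.** *Let $W,W'$ be independent and identically distributed, with $\mathbb P(W\in\gamma L+tK)\ge p>0$. For every $x>0$,*
$$\mathbb P\big(\|W-W'\|\le2\gamma+2t/x\big)\ge p^2/\operatorname{pk}(x).$$

*Proof.* Put $k=\operatorname{pk}(x)$. Among any $k+1$ points of $tK$, two are within distance $2t/x$. Hence among any $k+1$ points of $\gamma L+tK$, two are within $2\gamma+2t/x$.

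Draw $n$ independent copies of $W$ conditioned on $\gamma L+tK$, and join two when they are that close. The graph has no independent set of size $k+1$. By Turán's theorem it has at least $n(n-k)/(2k)$ edges. So a given pair is joined with probability at least $(n-k)/(k(n-1))$. Let $n\to\infty$ and remove the conditioning. ∎

**Proof of Theorem 3.2.** We first check that $r_j$ is attained. Densities in $\mathcal S_5$ are bounded by $e^5/\operatorname{vol}(K)$, and hence are uniformly Lipschitz. A minimizing sequence thus has a locally uniformly convergent subsequence. The limit obeys the smoothness inequality and has total mass at most 1. It has mass at least $2/3$ on $rL+jK$ for every $r>r_j$, and so for $r=r_j$. Normalizing it gives $W_j$.

The sequence $r_j$ is nonincreasing. It is eventually zero, because any fixed noise lies in $jK$ with probability tending to 1.

The closure properties give $X\in\mathcal S_{190}$ and $Y\in\mathcal S_{194}$. Inequality (4) with $s=t$ gives $F_Y\ge F_X$.

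Fix $\gamma>0$, and let $j$ be the least index with $r_j\le\gamma$. Apply Lemma A.2 to $W_j$ with $t=j$, $p=2/3$ and $x=j/(18\gamma)$. Then $2\gamma+2t/x=38\gamma$, so
$$F_X(\gamma)\ge\frac{3\cdot4^{-j}\cdot(4/9)}{\operatorname{pk}(x)}=\frac{4^{1-j}}{3\operatorname{pk}(x)} .\tag{5}$$

*Case 1: $j\ge2$.* Let $W\in\mathcal S_1$, and let $h$ be the $\|\cdot\|_K$-distance to $\gamma L$. Thus $\{h\le t\}=\gamma L+tK$. Reweighting $W$ by $e^{-4h}$ gives $\widetilde W\in\mathcal S_5$. Since $\gamma<r_{j-1}$, the odds of the event $h(\widetilde W)\le j-1$ are less than 2. By (4),
$$\mathbb P\big(h(W)\le j/18\big)\le2e^{-4(j-1-j/18)} .$$
Apply Lemma A.1(i) with $t=j/18$. Since $j\le2(j-1)$ and $e^{31/9}>24$,
$$F_W(\gamma)\operatorname{pk}(x)\le2e^{5j/18-4(j-1)}\le2e^{-31(j-1)/9}\le2\cdot24^{1-j}\le\frac{4^{1-j}}3 .$$
Together with (5), this gives $\Phi(\gamma)\le F_X(\gamma)$.

*Case 2: $j=1$ and $\gamma\le1/18$.* Here $x\ge1$. Lemma A.1(i) with $t=1$, Lemma A.1(iii) and (5) give
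$$\Phi(\gamma)\le\frac e{\operatorname{pk}(18x)}\le\frac e{9\operatorname{pk}(x)}\le F_X(\gamma).$$

*Case 3: $j=1$ and $\gamma=1/18+s$ with $s>0$.* With probability at least $\frac34\cdot\frac49=\frac13$, we have $J=1$ and both copies of $W_1$ have norm at most $\gamma+1$. On that event,
$$\|X\|\le\frac{\gamma+1}{19}=\gamma-\frac{18s}{19}.$$
By (4), $\operatorname{odds}F_Y(\gamma)\ge\frac12e^{72s/19}\ge\frac12e^{3s}$. By Lemma A.1(ii),
$$\operatorname{odds}\Phi(\gamma)\le e^\gamma-1=e^s\big(e^{1/18}-e^{-s}\big)\le e^s\big(\tfrac12+s\big)\le\tfrac12e^{3s}.$$

In all three cases, $F_Y(\gamma)\ge\Phi(\gamma)$. ∎

### A.3 The Second Randomization

**Proof of Lemma 4.1.** Put $T(\gamma)=1-F_V(\gamma)$. Then
$$1-F_Z=\mathbb E\,T^N=\frac T{T+\kappa(1-T)},$$
which is the odds identity. Ties have probability zero. If $f$ is the density of $V$, then $Z$ has density
$$f(x)\,\mathbb E\big[NT^{N-1}\big]=f(x)\,\frac\kappa{\big(T+\kappa(1-T)\big)^2},\qquad T=T(\|x\|).$$
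The last factor lies in $[1/\kappa,\kappa]$, so it changes density ratios by at most $\kappa^2$. ∎

**Proof of Lemma 4.2.** Let $W\in\mathcal N_\epsilon$ have density $f$. Subdividing a segment gives $f(y)\le e^{\epsilon\lceil\|x-y\|_K\rceil}f(x)$. Hence the function
$$\tilde f(x)=\sup_yf(y)\,e^{-\epsilon\|x-y\|_K}$$
satisfies $f\le\tilde f\le e^\epsilon f$. By the triangle inequality, its normalization is the density of some $\widetilde W\in\mathcal S_\epsilon$. Use $f\le\tilde f$ inside $\gamma L$ and $f\ge e^{-\epsilon}\tilde f$ outside. This gives
$$\operatorname{odds}F_W(\gamma)\le e^\epsilon\operatorname{odds}F_{\widetilde W}(\gamma).$$
Finally, $\epsilon\widetilde W\in\mathcal S_1$, so $F_{\widetilde W}(\gamma)\le\Phi(\epsilon\gamma)$. ∎

**Proof of Theorem 4.3.** The noise $BY/\epsilon$ lies in $\mathcal S_{194\epsilon/B}$. Lemma 4.1 with $\kappa=e^\epsilon$ gives the budget. By Lemma 4.1, Theorem 3.2 and Lemma 4.2,
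$$\operatorname{odds}F_Z(B\gamma)=e^\epsilon\operatorname{odds}F_Y(\epsilon\gamma)\ge e^\epsilon\operatorname{odds}\Phi(\epsilon\gamma)\ge\operatorname{odds}U_\epsilon(\gamma).\qquad∎$$

### A.4 Lower Bounds

Let $\mathbb P(G=k)=(1-e^{-\epsilon})e^{-\epsilon k}$ for integers $k\ge0$, and put $m=\mathbb E\,G^d$. Since $k\le2^{k-1}$ for $k\ge1$,
$$m\le\sum_{k\ge1}e^{-\epsilon k}2^{d(k-1)}=\frac1{e^\epsilon-2^d}\qquad\text{when }e^\epsilon>2^d.\tag{6}$$
For $0<g<1$ and $r\ge0$, we have $e^{-\epsilon\lceil r-g\rceil}=\mathbb P(r\le g+G)$. So the Staircase noise $W$ with step $g$ satisfies
$$f_W=\frac1{\operatorname{vol}(K)\,\mathbb E(g+G)^d}\ \text{ on }gK,\qquad\mathbb P(W\notin gK)\le(2/g)^d\,m .\tag{7}$$
The inequality uses $\mathbb E(g+G)^d\le g^d+2^dm$.

**Proof of Theorem 4.4.** Let $Z\in\mathcal N_{\epsilon'}$ be $(\epsilon,B)$-universal, with density $f$. For small γ, put $g=\gamma/(2\rho)$, so that $\gamma L\subset gK$. By universality and (7), some $x_\gamma\in B\gamma L$ has
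$$f(x_\gamma)\ge\frac1{B^d\operatorname{vol}(K)\,\mathbb E(g+G)^d}.$$
Each interior point of $K$ is within $\|\cdot\|_K$-distance 1 of $x_\gamma$ once γ is small. Letting $\gamma\to0$ gives $f\ge e^{-\epsilon'}/(B^d\operatorname{vol}(K)\,m)$ on the interior of $K$.

At least half the volume of $K$ lies outside $\rho L$. Use (7) again, now with $g=\rho/B\le1/2$, and recall that $K\subset L$. We obtain
$$\frac{e^{-\epsilon'}}{2B^dm}\le\mathbb P(\|Z\|>\rho)\le1-U_\epsilon(\rho/B)\le(2B/\rho)^d\,m .$$
Rearrange and apply (6). ∎

**Proof of Theorem 4.6.** The hypothesis implies $e^\epsilon>2^d$. Take $\|x\|=\max_i\eta^{2(i-1)}|x_i|$, and suppose that for arbitrarily small η some $Z\in\mathcal N_{\epsilon'}$, with density $f$, is $(\epsilon,1)$-universal. All $o(1)$ terms refer to $\eta\to0$ with $d,\epsilon,\epsilon'$ fixed.

*Competitors.* For $1\le j\le d$, the ball of radius $\eta^{2j-1}$ is the product of a box $Q_j\subset[-\eta,\eta]^j$ and a box containing $[-1/\eta,1/\eta]^{d-j}$.

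On the first $j$ coordinates, use the Staircase noise for the cube with budget $\epsilon-\sqrt\eta$ and step η. On the others, use independent noise with density proportional to $e^{-\sqrt\eta\|y\|_\infty}$. The product lies in $\mathcal N_\epsilon$. By (7) and $\mathbb E\,G^j\le m$,
$$U_\epsilon(\eta^{2j-1})\ge(1-o(1))\frac{\operatorname{vol}(Q_j)}{2^jm}.\tag{8}$$
The same construction with $j=1$ and step $1/2$ gives
$$1-U_\epsilon(1/2)\le\frac1{1+\theta/2}+o(1)\le2e^{-\epsilon}+o(1).\tag{9}$$

*Forced mass.* By (8) and universality, there is $a_j\in Q_j$ with
$$\int_{\mathbb R^{d-j}}f(a_j,y)\,dy\ge\frac{1-o(1)}{2^jm}.$$
For $j=d$, the integral means $f(a_d)$. Define
$$R_j=\{x:\ |x_1|>\tfrac12,\ \ |x_i|\le1-\eta\text{ for }i\le j,\ \ |x_{j+1}|\ge1\},$$
omitting the last condition for $j=d$. These sets are disjoint and lie outside $L/2$.

Given a point of $R_j$, replace its first $j$ coordinates by $a_j$. If $j<d$, also move coordinate $j+1$ one unit toward zero. The point moves by at most 1 in $\ell_\infty$. On the last $d-j$ coordinates, this map is a measure-preserving bijection onto $\mathbb R^{d-j}$, up to null sets. The first $j$ coordinates range over a set of volume $(1-o(1))2^{j-1}$. Therefore
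$$\mathbb P(Z\in R_j)\ge(1-o(1))\frac{e^{-\epsilon'}}{2m}.$$

Sum over $j$, compare with (9), and let $\eta\to0$. This gives $e^{\epsilon'}\ge de^\epsilon/(4m)$, which by (6) contradicts the hypothesis. ∎

### A.5 Matching Norms

**Proof of Theorem 4.5.** Let $w(r)=r^{d-1}$ for $r>0$, and $w(r)=0$ otherwise. Write $I(\gamma)$ and $A(\gamma)$ for the numerator and denominator of (1).

*The optimum.* Let $W\in\mathcal N_\epsilon$ have density $f$. Then $\|W\|$ has density $\bar fw$, where
$$\bar f(r)=d\operatorname{vol}(K)\,\mathbb E f(rV/\|V\|).$$
Moreover, $\bar f(r)\le e^\epsilon\bar f(r')$ whenever $|r-r'|\le1$. For $0<y<1$, put
$$w_{\rm in}(y)=\sum_{k\ge0}e^{\epsilon k}\,w(\gamma-1+y-k),\qquad w_{\rm out}(y)=\sum_{k\ge0}e^{-\epsilon k}\,w(\gamma+y+k).$$
Their integrals over $(0,1)$ are $I$ and $e^\epsilon(A-I)$. Applying the privacy inequality in unit steps gives
$$F_W(\gamma)\le\int_0^1\bar f(\gamma-1+y)\,w_{\rm in}(y)\,dy,\qquad1-F_W(\gamma)\ge\int_0^1\bar f(\gamma+y)\,w_{\rm out}(y)\,dy .$$

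If $a<c$ and $c>0$, then $w(a+y)/w(c+y)$ is nondecreasing in $y$. Cross-multiplying and summing shows that $w_{\rm in}/w_{\rm out}$ is nondecreasing. Hence there are random variables $y_1\ge y_2$ with densities proportional to $w_{\rm in}$ and $w_{\rm out}$, respectively.

The radii $\gamma-1+y_1$ and $\gamma+y_2$ differ by at most 1. So $\mathbb E\bar f(\gamma-1+y_1)\le e^\epsilon\,\mathbb E\bar f(\gamma+y_2)$, and therefore $\operatorname{odds}F_W(\gamma)\le I/(A-I)$. The Staircase noise with step γ attains this bound, which proves (1).

*Privacy.* By (1), $U_\epsilon$ is continuous, is continuously differentiable off the integers, and tends to 0 at 0. By its definition, it is nondecreasing and tends to 1 at infinity. It is thus a distribution function with density $U_\epsilon'$.

Fix a noninteger γ. The error distribution function of the Staircase noise with step γ lies below $U_\epsilon$ and touches it at γ. Its left derivative there is $w(\gamma)/A(\gamma)$, and its right derivative is $e^{-\epsilon}w(\gamma)/A(\gamma)$. So $\psi=U_\epsilon'/w$ satisfies
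$$e^{-\epsilon}/A(\gamma)\le\psi(\gamma)\le1/A(\gamma).$$
Set $\psi=1/A$ at the nonnegative integers.

The function $A$ is nondecreasing, and $A(\gamma+1)=e^\epsilon A(\gamma)$. For $r,r'\ge0$ with $|r-r'|\le1$, it follows that
$$\psi(r)\le\frac1{A(r)}\le\frac{e^\epsilon}{A(r')}\le e^{2\epsilon}\psi(r').$$
The density of $RV/\|V\|$ is proportional to $\psi(\|x\|)$, so this noise lies in $\mathcal N_{2\epsilon}$. Its norm is $R$, so it is $(\epsilon,1)$-universal. ∎

For $d=1$, we have $A-I=1/\theta$ and $A(k+r)=e^{\epsilon k}(r+1/\theta)$. This gives (2).

### A.6 Scalar Queries

**Proof of Theorem 4.7.** Let $Z\in\mathcal N_{\epsilon'}$ have density $f$. Let $\bar f(r)=f(r)+f(-r)$ be the density of $|Z|$, and put $T(r)=\mathbb P(|Z|>r)$. If $Z$ is $(\epsilon,1)$-universal, then (2) for small $r$ gives
$$\limsup_{r\downarrow0}\bar f(r)\ge\theta.\tag{10}$$

(a) For a universal $Z$, inequality (10) gives $\bar f\ge\theta e^{-\epsilon'}$ on $(0,1)$. Also, $T(1)=\int_0^\infty\bar f(r+1)\,dr\ge e^{-\epsilon'}$. Hence
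$$e^{-\epsilon'}(1+\theta/2)\le T(1/2)\le\frac1{1+\theta/2},$$
which says that $\epsilon'\ge\epsilon^*$.

Conversely, take the Staircase noise with budget $\epsilon^*$ and step $g=1/(\theta+4)$. Since $g+1/(e^{\epsilon^*}-1)=1/\theta$, we have $\bar f=\theta$ on $[0,g]$. So
$$T(r)=\begin{cases}1-\theta r,&0\le r\le g,\\ e^{-\epsilon^*}\big(1+\theta(1-r)\big),&g\le r\le1.\end{cases}$$
Both expressions are at most $1/(1+\theta r)$. For the second, use
$$(1+\theta r)\big(1+\theta(1-r)\big)\le(1+\theta/2)^2=e^{\epsilon^*}.$$
Finally, $T(k+r)=e^{-\epsilon^*k}T(r)$ and $\epsilon^*\ge\epsilon$. Now (2) gives universality.

(b) Laplace noise with inverse scale $\epsilon n$ has the law of the shortest of $n$ independent Laplace noises with inverse scale ε. Apply Lemma 4.1 with $\kappa=\theta/\epsilon$, which lies in $(1,e^\epsilon)$. The stated noise is $\epsilon_R$-DP, and its odds at γ are $(\theta/\epsilon)(e^{\epsilon\gamma}-1)$, with derivative $\theta e^{\epsilon\gamma}$. By (2), $\operatorname{odds}U_\epsilon$ is continuous and piecewise linear, with slope $\theta e^{\epsilon\lfloor\gamma\rfloor}$. Both functions vanish at 0, so the noise is universal.

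For the lower bound we may assume $\epsilon>1$ and $\epsilon'\le3\epsilon$, since it is trivial otherwise. Let $Z$ be a universal ε′-DP R²DP noise. By (a), $\epsilon'\ge\epsilon>1$. The function $\bar f(r)=\mathbb E[\Lambda e^{-\Lambda r}]$ is decreasing, and it is log-convex by Hölder's inequality, as noted in [1]. Privacy and continuity give $\bar f(0)\le e^{\epsilon'}\bar f(1)$, and (10) gives $\bar f(0)\ge\theta$. For $r\ge1$, log-convexity yields
$$\bar f(r)\ge\bar f(0)\big(\bar f(1)/\bar f(0)\big)^r\ge\theta e^{-\epsilon'r}.$$
Integrate from $1+1/\epsilon'$ and compare with (2):
$$\frac{\theta e^{-\epsilon'-1}}{\epsilon'}\le T(1+1/\epsilon')\le\frac{e^{-\epsilon}}{1+\theta/\epsilon'}\le\frac{\epsilon'e^{-\epsilon}}\theta .$$
Therefore
$$\epsilon'\ge\epsilon+2\ln(\theta/\epsilon')-1\ge\epsilon_R-1-2\ln3>\epsilon_R-3.2 .$$

(c) Necessity is (10). Sufficiency follows from (2) and $e^{\theta(k+r)}\ge e^{\epsilon k}(1+\theta r)$. ∎

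## Appendix B: Rényi Differential Privacy

R²DP is also studied under Rényi DP in [1]. Fix $1<\alpha<\infty$. A scalar additive noise $W$ is $(\alpha,\epsilon)$-RDP [17] if the Rényi divergence satisfies $D_\alpha(W\,\|\,W+v)\le\epsilon$ for all $|v|\le1$.

**Theorem B.1.** *Let $\epsilon>0$ and $B\ge1$, and let the scalar noise $Z$ be $(\alpha,\epsilon')$-RDP for some finite ε′. For every sufficiently small $\gamma>0$, some $(\alpha,\epsilon)$-RDP noise $W$ has $\mathbb P(|W|\le\gamma)>\mathbb P(|Z|\le B\gamma)$.*

*Proof.* Put $\beta=1-1/\alpha$, and write $f_v(x)=f(x-v)$. Let $h$ be the Laplace density with inverse scale $\epsilon/2$. For $\gamma\le1$ and $0<c\le1/2$, put $p=c\gamma^\beta$, and let $W$ have density
$$f=(1-p)h+\frac p{2\gamma}\mathbf 1_{[-\gamma,\gamma]}.$$
For $|v|\le1$ we have $f_v\ge(1-p)h_v$, which is at least $h(2)/2$ on $[-\gamma,\gamma]$. Minkowski's inequality gives
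$$\Big(\int f^\alpha f_v^{1-\alpha}\Big)^{1/\alpha}\le e^{\beta\epsilon/2}+c\,h(2)^{-\beta}.$$
For a small constant $c=c(\alpha,\epsilon)$, this is at most $e^{\beta\epsilon}$. So $W$ is $(\alpha,\epsilon)$-RDP, and $\mathbb P(|W|\le\gamma)\ge c\gamma^\beta$.

The law of $Z$ is absolutely continuous with respect to that of $Z+v$ for every $|v|\le1$. It is therefore absolutely continuous with respect to their uniform average, which has a density $\bar g\le1/2$. In particular, $Z$ has a density $g$. By convexity of $t\mapsto t^{1-\alpha}$,
$$2^{\alpha-1}\int g^\alpha\le\int g^\alpha\,\bar g^{1-\alpha}\le e^{(\alpha-1)\epsilon'}<\infty .$$
Hölder's inequality now gives, as $\gamma\to0$,
$$\mathbb P(|Z|\le B\gamma)\le(2B\gamma)^\beta\Big(\int_{|x|\le B\gamma}g^\alpha\Big)^{1/\alpha}=o(\gamma^\beta).\qquad∎$$
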